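\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\newcommand{\Cc}{\mathcal C}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Nn}{\mathcal N}
\newcommand{\PR}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\ee}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{restated}{Theorem 1}

\title{Optimality of the dual e-class, one constraint at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
When a null hypothesis consists of finitely many moment conditions, the natural bets against it are the e-variables that are affine in the constraints. \citet{clerico2024b} proved that, for properly constrained hypotheses, these form the optimal e-class. We give a short, self-contained proof of this theorem. The coefficients of the dominating affine function are chosen one at a time, each as the supremum of a set of real numbers. No separation theorem, duality theorem or compactness argument is invoked. The central step needs no regularity at all, and so it also covers non-proper constraints on an arbitrary measurable space.
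\end{abstract}

\section{Introduction}\label{sec:intro}
An \emph{e-variable} is a non-negative statistic whose expectation is at most one under every distribution in a null hypothesis. It can be read as the payoff of a unit bet against the null, and a sequential test is obtained by reinvesting in such bets round after round \citep{ramdas2024}. To design the test, one would like to know which bets are worth considering.

Suppose that the null requires a function $\Phi$, valued in $\R^m$, to have mean zero. Every non-negative function of the form $1-\lambda\cdot\Phi$ is then an e-variable. The main theorem of \citet{clerico2024b} states that, under a condition called properness, these are exactly the bets to keep: each e-variable lies below one of them, and none of them can be increased. The purpose of this paper is to simplify the proof.

We know of three earlier approaches. The original one treats finite sample spaces through the geometry of polytopes, and then passes to countable subsets, compact sets and closed sets by successive compactness arguments. \citet{larsson2026} obtain a more general result from the bipolar theorem, after showing with nets that a certain cone of functions is weakly closed. The simplest of the three is that of \citet[Section 3]{clerico2026b}, who separates the convex hull of the hypograph of the e-variable from a vertical half-line in $\R^{m+1}$. This method was also applied to e-merging functions by \citet{clerico2025}, and it is classical in the theory of moment problems \citep{isii1962, kemperman1968}.

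The proof given here rests on two observations. First, a single constraint can be exchanged for a single coefficient of $\lambda$, merely by placing a real number between two sets of real numbers. This works as long as the constraint can be violated in both directions or in neither. Second, this proviso holds automatically if we integrate only against \emph{fragments} of null distributions, because a fragment and what is left of the distribution violate the constraints by opposite amounts. Together, these observations replace the whole geometric part of the argument, separation theorem included, with an induction of a few lines.

Both observations have precedents. Placing a number between two sets is the step by which \citet{helly1912} and \citet{riesz1923} extend linear functionals, and Lemma~\ref{lemma:release} is a finite-dimensional form of Riesz's extension argument. For e-variables, \citet{clerico2024a} found the slope in a similar way for one mean constraint on $[0,1]$. Induction on the number of constraints appears, combined with a minimax theorem, in the superhedging duality of \citet{burzoni2019}, and \citet{clerico2026a} uses induction on the dimension to select measurably among hyperplanes that are assumed to exist. Finally, the fragments form the smallest face of the cone of measures that contains the null, and passing to such a face in order to avoid a constraint qualification is the idea of facial reduction \citep{borwein1981}. The results on e-variables proved below are all known. Our contribution is the way these ideas are combined to prove them.

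\subsection{Structure}
Section~\ref{sec:setting} collects the definitions. Section~\ref{sec:dual} states the theorem and proves its easy half, maximality. The induction is in Section~\ref{sec:release}, and Section~\ref{sec:optimal} applies it to fragments to finish the proof. Section~\ref{sec:ext}, which is not needed for the theorem, treats non-proper and inequality constraints. Section~\ref{sec:conclusion} compares the argument with the proof by separation.

\subsection{Notation}
The sample space $\X$ is a closed subset of $\R^n$. A \emph{measure} is always a finite non-negative Borel measure on $\X$, and $\delta_x$ is the unit mass at $x$. We write $\mu\leq\nu$ if $\nu-\mu$ is a measure. A \emph{cone} of measures is a set of measures that is closed under sums and under multiplication by non-negative numbers.

The integral of a scalar or vector function $f$ against $\mu$ is $\langle\mu,f\rangle$. For $\Phi:\X\to\R^m$, with components $\Phi_1,\dots,\Phi_m$, the probability measures under which $\Phi$ is integrable form the set $\PR_\Phi$. For real functions, $f\succeq g$ means that $f(x)\geq g(x)$ at every $x\in\X$.

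\section{E-classes and constrained hypotheses}\label{sec:setting}
We use the terminology of \citet{clerico2024b}. A \emph{hypothesis} $\Hh$ is a non-empty set of probability measures. Its \emph{e-variables} are the Borel functions $E:\X\to[0,+\infty)$ with $\sup_{P\in\Hh}\langle P,E\rangle\leq1$, and an \emph{e-class} is a set of e-variables.

\begin{definition}[Maximality and optimality]
An e-variable $E$ is \emph{maximal} if the only e-variable $E'\succeq E$ is $E$ itself. An e-class is \emph{majorising} if, for each e-variable $E$, it contains some $E'\succeq E$. It is \emph{optimal} if it is majorising and is a subset of all majorising e-classes.
\end{definition}

Two optimal e-classes would contain each other, so there is at most one.

\begin{definition}[Constrained hypotheses]
A hypothesis $\Hh$ is \emph{finitely constrained} if
$$\Hh=\{P\in\PR_\Phi\;:\;\langle P,\Phi\rangle=0\}$$
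for some continuous $\Phi:\X\to\R^m$. Any such $\Phi$ is a \emph{constraint} for $\Hh$. A constraint is \emph{proper} if $0$ lies in the relative interior of the convex hull of its image, and $\Hh$ is \emph{properly constrained} if at least one of its constraints is proper.
\end{definition}

\section{Dual e-class}\label{sec:dual}
Given a constraint $\Phi$ for $\Hh$, write $E_\lambda=1-\lambda\cdot\Phi$ for $\lambda\in\R^m$. The \emph{dual e-class} is
$$\Ee_\Hh^\vee=\{E_\lambda\;:\;\lambda\in\R^m\,,\ E_\lambda\succeq0\}\,.$$
Its elements are e-variables, since $\langle P,E_\lambda\rangle=1$ for all $P\in\Hh$.

\begin{theorem}[\citealp{clerico2024b}]\label{thm:main}
If $\Hh$ is properly constrained, then $\Ee_\Hh^\vee$ is the optimal e-class.
\end{theorem}

We will prove this for an arbitrary constraint $\Phi$ of $\Hh$. As the optimal e-class is unique, it then follows that $\Ee_\Hh^\vee$ does not depend on the choice of $\Phi$.

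We begin with maximality. The next two arguments are those of \citet[Lemmas 5 and 9]{clerico2024b}, and we give them in full. Properness enters the proof of Theorem~\ref{thm:main} only through the first one.

\begin{lemma}\label{lemma:atom}
If $\Hh$ is properly constrained and $x\in\X$, then $P(\{x\})>0$ for some $P\in\Hh$.
\end{lemma}
\begin{proof}
Let $\Psi$ be a proper constraint and $\Cc$ the convex hull of $\Psi(\X)$. The affine hull of $\Cc$ contains $0$ and $\Psi(x)$, hence every multiple of $\Psi(x)$. By properness, $-\ee\Psi(x)\in\Cc$ for some $\ee>0$. This means that $-\ee\Psi(x)=\langle Q,\Psi\rangle$ for a finitely supported probability measure $Q$. Take $P=(\ee\delta_x+Q)/(1+\ee)$.
\end{proof}

\begin{lemma}\label{lemma:max}
If $\Hh$ is properly constrained, all the elements of $\Ee_\Hh^\vee$ are maximal.
\end{lemma}
\begin{proof}
Let $E\succeq E_\lambda$ be an e-variable. For $x\in\X$ and $P$ as in Lemma~\ref{lemma:atom},
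$$0\leq P(\{x\})\big(E(x)-E_\lambda(x)\big)\leq\langle P,E-E_\lambda\rangle=\langle P,E\rangle-1\leq0\,,$$
so $E(x)=E_\lambda(x)$.
\end{proof}

\section{Releasing the constraints}\label{sec:release}
The next lemma turns an inequality that holds subject to constraints into one that holds without them. Each constraint that is released costs one coefficient.

\begin{lemma}\label{lemma:release}
Let $\Mm$ be a cone of measures, and let $f:\X\to\R$ and $\Phi:\X\to\R^m$ be integrable under each of its elements. Assume that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\textup{(a)}] for every $\mu\in\Mm$ there is $\bar\mu\in\Mm$ with $\langle\mu+\bar\mu,\Phi\rangle=0$;
\item[\textup{(b)}] $\langle\mu,f\rangle\leq0$ for every $\mu\in\Mm$ with $\langle\mu,\Phi\rangle=0$.
\end{itemize}
Then there is $\lambda\in\R^m$ such that $\langle\mu,f+\lambda\cdot\Phi\rangle\leq0$ for every $\mu\in\Mm$.
\end{lemma}
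\begin{proof}
We use induction on $m$. For $m=0$ the claim is (b). For $m\geq1$ and $t\in\R$, let
$$\Mm_t=\{\mu\in\Mm\;:\;\langle\mu,\Phi\rangle=(0,\dots,0,t)\}\,.$$
If $\mu\in\Mm_1$ and $\nu\in\Mm_{-1}$, then (b) applied to $\mu+\nu$ gives $\langle\nu,f\rangle\leq-\langle\mu,f\rangle$. By (a), the sets $\Mm_1$ and $\Mm_{-1}$ are both non-empty or both empty. Put $\lambda_m=\sup_{\nu\in\Mm_{-1}}\langle\nu,f\rangle$ in the first case and $\lambda_m=0$ in the second. Then $\lambda_m$ is finite, and
\begin{equation}\label{eq:between}
\langle\nu,f\rangle\leq\lambda_m\leq-\langle\mu,f\rangle\qquad\text{for all $\nu\in\Mm_{-1}$ and $\mu\in\Mm_1$}\,.
\end{equation}
So $g=f+\lambda_m\Phi_m$ has non-positive integral under the elements of $\Mm_{-1}$ and $\Mm_1$. The same is true of $\Mm_0$ by (b), and hence of every $\Mm_t$ by scaling. This is exactly (b) for $g$ and $(\Phi_1,\dots,\Phi_{m-1})$. Condition (a) is inherited, and the inductive hypothesis supplies $\lambda_1,\dots,\lambda_{m-1}$.
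\end{proof}

\section{Optimality of the dual e-class}\label{sec:optimal}
We now choose the cone so that (a) holds by construction.

\begin{definition}[Fragments]
A measure $\mu$ is a \emph{fragment} of $\Hh$ if $\mu\leq cP$ for some $c>0$ and $P\in\Hh$. The set of fragments is denoted by $\Ff_\Hh$.
\end{definition}

\begin{proposition}\label{prop:frag}
Let $\Hh$ be finitely constrained, with constraint $\Phi$, and let $E$ be an e-variable. There is $\lambda\in\R^m$ such that
\begin{equation}\label{eq:frag}
\langle\mu,E-E_\lambda\rangle\leq0\qquad\text{for all $\mu\in\Ff_\Hh$}\,.
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lemma:release} to $f=E-1$ and $\Mm=\Ff_\Hh$, which is a cone because $\Hh$ is convex. Both $f$ and $\Phi$ are integrable under every $P\in\Hh$, hence under every fragment. For (a), if $\mu\leq cP$ take $\bar\mu=cP-\mu$. For (b), a non-zero fragment with $\langle\mu,\Phi\rangle=0$ satisfies $\mu/\mu(\X)\in\Hh$, and so $\langle\mu,E-1\rangle\leq0$.
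\end{proof}

\begin{restated}
If $\Hh$ is properly constrained, then $\Ee_\Hh^\vee$ is the optimal e-class.
\end{restated}
\begin{proof}
Let $E$ be an e-variable, and take $\lambda$ from Proposition~\ref{prop:frag}. By Lemma~\ref{lemma:atom} every $\delta_x$ is a fragment, so \eqref{eq:frag} gives $E_\lambda\succeq E\succeq0$. Hence $E_\lambda\in\Ee_\Hh^\vee$, and the dual e-class is majorising. Next, given $E'\in\Ee_\Hh^\vee$, any majorising e-class contains some $E''\succeq E'$, and $E''=E'$ by Lemma~\ref{lemma:max}. So every majorising e-class contains $\Ee_\Hh^\vee$.
\end{proof}

\section{Extensions}\label{sec:ext}
The proofs of Lemma~\ref{lemma:release} and Proposition~\ref{prop:frag} use neither properness nor any topology. In this section, $\X$ may therefore be any measurable space and $\Phi:\X\to\R^m$ any measurable function.

\subsection{Non-proper constraints}
Without properness, point masses need not be fragments. Restrictions of null distributions always are.

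\begin{corollary}\label{cor:as}
Let $E$ be an e-variable for $\Hh=\{P\in\PR_\Phi:\langle P,\Phi\rangle=0\}$. There is $\lambda\in\R^m$ such that $E\leq E_\lambda$ almost surely under every $P\in\Hh$.
\end{corollary}
\begin{proof}
Take $\lambda$ as in \eqref{eq:frag} and let $B=\{E>E_\lambda\}$. For $P\in\Hh$, the measure $P(\,\cdot\cap B)$ is a fragment. So $\int_B(E-E_\lambda)\,\mathrm dP\leq0$, which forces $P(B)=0$.
\end{proof}

Pointwise domination can fail here. For $\X=\R$ and $\Phi(x)=x^2$ we have $\Hh=\{\delta_0\}$, and no $E_\lambda$ lies above the e-variable $x\mapsto1+|x|$.

\subsection{Inequality constraints}
An inequality constraint can always be either dropped or tightened to an equality. This dichotomy is familiar from inductive proofs of Farkas' lemma, such as that of \citet{bartl2012}.

\begin{proposition}\label{prop:ineq}
Split $\{1,\dots,m\}$ into two disjoint sets $I_0$ and $J_0$, and let $E$ be an e-variable for
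$$\Hh=\{P\in\PR_\Phi\;:\;\langle P,\Phi_i\rangle=0\text{ for }i\in I_0\,,\ \langle P,\Phi_j\rangle\geq0\text{ for }j\in J_0\}\,.$$
There is $\lambda\in\R^m$, with $\lambda_j\geq0$ for $j\in J_0$, such that $E\leq E_\lambda$ almost surely under every $P\in\Hh$.
\end{proposition}
\begin{proof}
As before, $\Ff_\Hh$ is a cone whose elements integrate $E$ and $\Phi$. For disjoint sets of indices $I$ and $J$, let
$$\Nn_{I,J}=\{\mu\in\Ff_\Hh\;:\;\langle\mu,\Phi_i\rangle=0\text{ for }i\in I\,,\ \langle\mu,\Phi_j\rangle\geq0\text{ for }j\in J\}\,.$$
Call $(I,J)$ \emph{good} if (a$'$) every $\mu\in\Ff_\Hh$ admits $\bar\mu\in\Ff_\Hh$ with $\mu+\bar\mu\in\Nn_{I,J}$, and (b$'$) $\langle\mu,E-1\rangle\leq0$ for all $\mu\in\Nn_{I,J}$. The pair $(I_0,J_0)$ is good, by the argument of Proposition~\ref{prop:frag}. We show by induction on $|J|$ that, for a good pair, \eqref{eq:frag} holds with some $\lambda$ that is non-negative on $J$ and zero outside $I\cup J$. The result then follows as in Corollary~\ref{cor:as}.

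If $J=\varnothing$, apply Lemma~\ref{lemma:release} to $E-1$ and $(\Phi_i)_{i\in I}$. Otherwise, fix $j\in J$ and let $J'=J\setminus\{j\}$. If $(I,J')$ is good, the inductive hypothesis concludes. If not, it must fail (b$'$), so some $\nu\in\Nn_{I,J'}$ has $\langle\nu,E-1\rangle>0$. Since $\nu\notin\Nn_{I,J}$, we have $\langle\nu,\Phi_j\rangle<0$.

Now $(I\cup\{j\},J')$ is good. It inherits (b$'$) from $(I,J)$, and for (a$'$) we add to $\bar\mu$ the non-negative multiple of $\nu$ that brings $\langle\mu+\bar\mu,\Phi_j\rangle$ down to zero. The inductive hypothesis gives a $\lambda$ for which only the sign of $\lambda_j$ remains to be checked. Applying \eqref{eq:frag} to $\nu$ yields
$$0\geq\langle\nu,E-1\rangle+\lambda\cdot\langle\nu,\Phi\rangle>\lambda_j\langle\nu,\Phi_j\rangle\,,$$
so $\lambda_j>0$.
\end{proof}

E-variables that take the value $+\infty$ are covered too, since resetting that value to $0$ changes them only on a set that is negligible under every $P\in\Hh$. Taking $I_0=\varnothing$, we thus recover the description of e-variables in \citet[Theorem 3.1]{larsson2026}.

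We also recover the result of \citet[Section 9.2]{clerico2024b} on loosely constrained hypotheses. There, $\X\subseteq\R^n$ is closed and $\Phi$ is a proper constraint for the hypothesis $\Hh'\subseteq\Hh$ obtained by turning all the inequalities into equalities. By Lemma~\ref{lemma:atom} for $\Hh'$, the domination in Proposition~\ref{prop:ineq} holds at every point. The functions $E_\lambda\succeq0$ with $\lambda$ non-negative on $J_0$ are e-variables for $\Hh$. They are maximal for $\Hh'$ by Lemma~\ref{lemma:max}, and so also for $\Hh$. Hence they form the optimal e-class.

\section{Conclusion}\label{sec:conclusion}
The difficulty of Theorem~\ref{thm:main} lies in finding $\lambda$, and this is the part that we have simplified. To find it by separation, one passes to the linear span of $\Phi(\X)$, builds a convex set in one more dimension, and checks that it misses a half-line. One then invokes the separation theorem for convex sets that need not be open or closed, and uses properness to exclude a vertical hyperplane. That argument is also brief on the page, but it leaves the existence of the coefficients to the separation theorem. Here all of these steps are replaced by Lemma~\ref{lemma:release} and the check of its assumptions in Proposition~\ref{prop:frag}. The coefficients are produced by \eqref{eq:between}, which relies only on the existence of suprema in $\R$.

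The argument also isolates the role of properness. It is not needed for the existence of $\lambda$, and serves only to make every point an atom of some null distribution. To dispense with it, \citet[Lemma 1]{clerico2026b} first proves that the set of such points is Borel and has full measure under the null. With fragments that set never has to be identified, and the non-proper case is the two-line Corollary~\ref{cor:as}.

The induction does require finitely many constraints, so it does not replace the duality theory of \citet{larsson2026} for infinite families. Nor have we considered the measurable dependence of $\lambda$ on past observations, which is needed for e-processes and is established in \citet{clerico2026a, clerico2026b}.

\begin{thebibliography}{99}

\bibitem[Bartl(2012)]{bartl2012}
D.~Bartl. A very short algebraic proof of the Farkas Lemma. \emph{Mathematical Methods of Operations Research}, 75:101--104, 2012.

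\bibitem[Borwein and Wolkowicz(1981)]{borwein1981}
J.~M. Borwein and H.~Wolkowicz. Characterization of optimality for the abstract convex program with finite dimensional range. \emph{Journal of the Australian Mathematical Society (Series A)}, 30:390--411, 1981.

\bibitem[Burzoni et~al.(2019)]{burzoni2019}
M.~Burzoni, M.~Frittelli, Z.~Hou, M.~Maggis, and J.~Ob{\l}\'oj. Pointwise arbitrage pricing theory in discrete time. \emph{Mathematics of Operations Research}, 44, 2019. arXiv:1612.07618.

\bibitem[Clerico(2024a)]{clerico2024a}
E.~Clerico. On the optimality of coin-betting for mean estimation. arXiv:2412.02640, 2024a.

\bibitem[Clerico(2024b)]{clerico2024b}
E.~Clerico. Optimal e-value testing for properly constrained hypotheses. arXiv:2412.21125, 2024b.

\bibitem[Clerico(2025)]{clerico2025}
E.~Clerico. A simple geometric proof for the characterisation of e-merging functions. arXiv:2512.09708, 2025.

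\bibitem[Clerico(2026a)]{clerico2026a}
E.~Clerico. Borel selection of dominating hyperplanes. arXiv:2603.19973, 2026a.

\bibitem[Clerico(2026b)]{clerico2026b}
E.~Clerico. Sequential testing of conditionally constrained hypotheses. arXiv:2606.06769, 2026b.

\bibitem[Helly(1912)]{helly1912}
E.~Helly. \"Uber lineare Funktionaloperationen. \emph{Sitzungsberichte der Kaiserlichen Akademie der Wissenschaften, Wien}, 121:265--297, 1912.

\bibitem[Isii(1962)]{isii1962}
K.~Isii. On sharpness of Tchebycheff-type inequalities. \emph{Annals of the Institute of Statistical Mathematics}, 14:185--197, 1962.

\bibitem[Kemperman(1968)]{kemperman1968}
J.~H.~B. Kemperman. The general moment problem, a geometric approach. \emph{The Annals of Mathematical Statistics}, 39:93--122, 1968.

\bibitem[Larsson et~al.(2026)]{larsson2026}
M.~Larsson, A.~Ramdas, and J.~Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974, version of February 2026.

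\bibitem[Ramdas and Wang(2024)]{ramdas2024}
A.~Ramdas and R.~Wang. Hypothesis testing with e-values. arXiv:2410.23614, 2024.

\bibitem[Riesz(1923)]{riesz1923}
M.~Riesz. Sur le probl\`eme des moments. Troisi\`eme note. \emph{Arkiv f\"or Matematik, Astronomi och Fysik}, 17(16), 1923.

\end{thebibliography}
\end{document}
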